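\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Gradient projection for analytic convex functions]
{On the strong convergence of the gradient projection method for analytic convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Hilbert space, we determine how much analyticity of a convex function $f$ forces the strong convergence of the trajectories of
\[
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big)
\]
and of the corresponding algorithm. Suppose that, near a minimizer, polynomials of degree $n$ approximate $f$ with error $O(e^{-\omega_n})$, where $(\omega_n)$ is nondecreasing. Without constraints, or under symmetric or nondegenerate constraints, every trajectory converges strongly if
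\[
\sum_n \omega_n\,n^{-7/3}=+\infty .
\]
No error bound, evenness or compactness is assumed. Whenever the series converges, we construct a convex entire function with this rate of approximation and a gradient trajectory that converges only weakly. Thus analyticity does not imply strong convergence, and the critical growth for entire functions is $\exp(\log^4 r)$. Under two degenerate linear constraints, no positive sequence of approximation errors is small enough.
\end{abstract}
\maketitle

\section{Introduction and statement of the results}

In what follows, $\HH$ is a real Hilbert space, $Q\subset\HH$ is non-empty, closed and convex, and $P_Q$ is the projection onto $Q$. The function $f:\HH\to\R$ is convex and differentiable, its gradient is Lipschitz on bounded sets, and it attains its minimum $f_Q^*$ over $Q$. Given $x_0\in Q$, we are concerned with the system
\begin{equation}
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big),\qquad x(0)=x_0,\tag{CGP}
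\end{equation}
and with the algorithm of Goldstein, Levitin and Polyak \cite{Go,LP},
\begin{equation}
x_{k+1}=P_Q\big(x_k-\alpha_k\nabla f(x_k)\big).\tag{DGP}
\end{equation}
Here $\lambda$ is a continuous positive function and $\alpha_k>0$. We call $\lambda$ \emph{admissible} if it is bounded and $\int_0^\infty\lambda=+\infty$. We call $(\alpha_k)$ \emph{admissible} if $\nabla f$ is $L$-Lipschitz on $Q$, $\sup_k\alpha_k<2/L$ and $\sum_k\alpha_k=+\infty$. For $Q=\HH$, (CGP) is the gradient flow of $f$ up to a change of time.

The system (CGP) was studied by Antipin \cite{An} and Bolte \cite{Bo} for constant $\lambda$, and by May \cite{Ma} for variable $\lambda$. Its trajectories converge weakly, and May obtains strong convergence in two ways. The first is geometric: following Bruck \cite{Bru} and Brezis \cite{Bre}, he assumes that the problem is even or that the solution set has an interior point. The second is a H\"olderian error bound, or a \L ojasiewicz inequality.

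In finite dimension, the \L ojasiewicz inequality is a consequence of analyticity \cite{Lo}. In a Hilbert space it is obtained under additional hypotheses, usually of Fredholm type \cite{Si,HJ}, and it already fails for $\sum_k\langle x,e_k\rangle^2/k$, with $(e_k)$ orthonormal. One may still ask whether analyticity alone makes the trajectories of a convex function converge strongly. Baillon \cite{Ba} showed that convexity alone does not. Counterexamples for algorithms were given in \cite{Gu,Hu,BMR,Xu}, and recently in \cite{BT} for accelerated methods. To our knowledge, each of them relies on a non-analytic objective or on a cone defined by infinitely many inequalities. We show that the answer is negative, and we find the exact degree of analyticity at which it becomes positive.

For a ball $B\subset\HH$, put
\[
E_n(f,B)=\inf\Big\{\sup_B|f-p|:\ p\text{ a continuous polynomial of degree}\le n\Big\}.
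\]
We call $f$ \emph{entire} if $f=\sum_{n\ge0}p_n$, where $p_n$ is a continuous homogeneous polynomial of degree $n$, and
\[
M_f(r):=\sum_{n\ge0}\|p_n\|r^n<+\infty\quad\text{for all }r>0,\qquad \|p_n\|:=\sup_{\|x\|\le1}|p_n(x)|.
\]
Such a function is real analytic, and all its derivatives are bounded on bounded sets. Throughout, $(\omega_n)_{n\geq1}$ is a nondecreasing sequence of nonnegative numbers. Our first result is the following criterion.

\begin{theorem}\label{Th1}
Assume that
\begin{equation}\label{div}
\sum_{n\ge1}\frac{\omega_n}{n^{7/3}}=+\infty ,
\end{equation}
and that $E_n(f,B)=O(e^{-\omega_n})$ for some ball $B$ centered at a point $z\in\arg\min_Qf$. Assume also one of the following.
\begin{enumerate}
\item There is $\rho>0$ such that $z-\rho(x-z)\in Q$ for all $x\in Q\cap B$.
\item $Q=\{g_1\le0,\dots,g_m\le0\}$, where the $g_i$ are convex and $C^1$, satisfy $E_n(g_i,B)=O(e^{-\omega_n})$, and are all negative at some point $\bar y$. Moreover, with $I=\{i:g_i(z)=0\}$,
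\[
\nabla f(z)+\sum_{i\in I}\mu_i\nabla g_i(z)=0\quad\text{for some }\mu_i>0 .
\]
\end{enumerate}
Then, for all admissible steps and every $x_0\in Q$, the solutions of (CGP) and (DGP) converge strongly to a minimizer of $f$ over $Q$.
\end{theorem}

Assumption (1) holds when $Q=\HH$, when $Q$ is affine or symmetric about $z$, and when $z$ is interior to $Q$. Assumption (2) consists of the usual Slater and strict complementarity conditions. Analyticity at $z$ gives only $\omega_n=cn$, whereas \eqref{div} asks for about $n^{4/3}/\log n$. The next theorem shows that \eqref{div} cannot be weakened at all.

\begin{theorem}\label{Th2}
Assume that $\sum_n\omega_nn^{-7/3}<+\infty$, and let $B_1$ be the closed unit ball of $\ell^2$. There exist $x_0\in B_1$ and a strictly convex entire function $f:\ell^2\to[0,+\infty[$, with $f(0)=0$ and with $\nabla f$ $1$-Lipschitz on $B_1$, such that
\begin{equation}\label{tail}
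\sum_{m>n}\|p_m\|r^m=O(e^{-\omega_n})\quad\text{for every }r>0,
\end{equation}
and such that the following hold.
\begin{enumerate}
\item If $Q=\ell^2$, or if $Q\supset B_1$ and $\lambda\le2$, the solution of (CGP) satisfies $\|x(t)\|\ge\frac12$ for all $t$. It converges weakly to $0$ if $\int_0^\infty\lambda=+\infty$.
\item If $Q\supset B_1$ and $\sup_k\alpha_k<2$, the solution of (DGP) satisfies $\|x_k\|\ge\frac14$ for all $k$. It converges weakly to $0$ if $\sum_k\alpha_k=+\infty$.
\end{enumerate}
\end{theorem}

Condition \eqref{tail} implies $E_n(f,B)=O(e^{-\omega_n})$ on every ball. Hence \eqref{div} is necessary and sufficient for strong convergence in the class of convex functions with this rate of approximation. In terms of growth, the two theorems read as follows.

\begin{corollary}\label{Co}
Let $Q=\HH$. If $f$ is entire and $\log M_f(r)=O(\log^4r)$ as $r\to+\infty$, then the solutions of (CGP) and (DGP) with admissible steps converge strongly. For every $\eps>0$, the function of Theorem \ref{Th2} can be chosen with $\log M_f(r)=O(\log^{4+\eps}r)$.
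\end{corollary}

The exponents come from a fact about polynomials, which has content even in the plane.

\begin{proposition}\label{Pr}
There is an absolute constant $C$ such that, if $f$ is a convex polynomial of degree at most $d$ on $\HH$, $z$ minimizes $f$, and $x'=-\nabla f(x)$, then
\[
\|x(t)-x(s)\|^2\le C\,d^{2/3}\big(\|x(s)-z\|^2-\|x(t)-z\|^2\big)\qquad(0\le s\le t).
\]
The order $d^{2/3}$ is optimal, already for $\HH=\R^2$.
\end{proposition}

Our last result shows that strict complementarity cannot be removed from Theorem \ref{Th1}, however fast $(\omega_n)$ grows.

\begin{theorem}\label{Th3}
For every sequence $(\omega_n)$, there exist a convex entire function $f$ on $\ell^2$ satisfying \eqref{tail} and an intersection $Q$ of two closed half-spaces such that a trajectory of (CGP) with $\lambda\equiv1$ converges weakly, but not strongly, to the unique minimizer of $f$.
\end{theorem}

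\begin{remark}
The proof of Theorem \ref{Th1} starts from Bruck's idea \cite{Bru} of testing the equation against a reflected later point. Gripenberg \cite{Gr} and Okochi \cite{Ok} extended that idea to functions that are even up to a fixed contraction. Combined with Chebyshev's inequality, their argument gives Proposition \ref{Pr} with $d^2$ in place of $d^{2/3}$. Here the contraction depends on the two times being compared, and the reflection is used only at a selected sequence of times.
\end{remark}

\begin{remark}
The counterexamples follow Baillon's plan \cite{Ba} of adding planar functions, each of which turns the trajectory through a right angle. The new task is to make the turn with a globally convex polynomial of the least possible degree. The transfer of a counterexample from a flow to an algorithm goes back to G\"uler \cite{Gu}.
\end{remark}

Section \ref{S2} collects preliminary inequalities, and Section \ref{S3} proves Theorem \ref{Th1}. The planar polynomial is built in Section \ref{S4}, where the proof of Proposition \ref{Pr} is completed. Section \ref{S5} contains the proofs of Theorem \ref{Th2} and Corollary \ref{Co}, and Section \ref{S6} that of Theorem \ref{Th3}.

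\section{Basic inequalities for (CGP), (DGP) and polynomials}\label{S2}

We treat the two methods together. For (CGP), put $F(t)=f(x(t))-f_Q^*$. For (DGP), let $x(t)$ and $F(t)$ be the piecewise affine functions with $x(k)=x_k$ and $F(k)=f(x_k)-f_Q^*$, and put $\lambda(t)=\alpha_k$ on $[k,k+1[$.

\begin{lemma}\label{Le1}
Assume that the steps are admissible. Then $x(t)\in Q$ and $0\le f(x(t))-f_Q^*\le F(t)$ for all $t\ge0$. There is $\beta\ge1$, equal to $1$ for (CGP), such that for all non-integer $t$ and all $w\in Q$,
\begin{align}
\|x'\|^2&\le-\beta\lambda F',\label{A}\\
\langle x',x-w\rangle&\le\lambda\big(f(w)-f_Q^*-F\big)+\beta\lambda|F'|.\label{B}
\end{align}
The curve $x$ is bounded and $F$ decreases to $0$. For each minimizer $z$, the functions $\lambda F$, $\lambda F'$ and $\langle x',x-z\rangle$ are integrable. If the minimizer is unique, $x(t)$ converges weakly to it.
\end{lemma}

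\begin{proof}
These computations are standard (compare \cite{Bo,Ma}). The maximal solution of (CGP) satisfies $x(t)=e^{-t}x_0+\int_0^te^{s-t}P_Q(\cdots)\,ds$, so it stays in $Q$. The characterization of $P_Q$ gives
\[
\langle x'+\lambda\nabla f(x),\,x+x'-w\rangle\le0 .
\]
Taking $w=x$ yields \eqref{A}, and $\langle\nabla f(x),w-x\rangle\le f(w)-f(x)$ yields \eqref{B}.

For (DGP), let $g=\nabla f(x_k)$ and $v=x_{k+1}-x_k$. Then $\langle v+\alpha_kg,x_{k+1}-w\rangle\le0$, and $w=x_k$ gives $\|v\|^2\le-\alpha_k\langle g,v\rangle$. By the descent lemma,
\[
-\langle g,v\rangle\le\beta\big(F(k)-F(k+1)\big),\qquad \beta=\big(1-\tfrac L2\sup_k\alpha_k\big)^{-1}.
\]
This proves \eqref{A}. For $k<t<k+1$,
\[
\langle v,x(t)-w\rangle\le\langle v,x_{k+1}-w\rangle\le\alpha_k\big(f(w)-f(x_k)\big)-\alpha_k\langle g,v\rangle ,
\]
which proves \eqref{B} because $F(t)\le F(k)$.

By \eqref{A}, $F$ is nonincreasing, so $\int\lambda|F'|\le F(0)\sup\lambda$. With $w=z$, \eqref{B} becomes
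\[
\big(\tfrac12\|x-z\|^2\big)'+\lambda F\le\beta\lambda|F'|.
\]
This gives boundedness, hence global existence, and the integrability statements. Since $\int\lambda=+\infty$, we get $F\to0$, so every weak cluster point of $x$ is a minimizer.
\end{proof}

Let $T_d$ be the Chebyshev polynomial of degree $d$. We use the following classical facts \cite{DL}. If a polynomial $p$ of degree at most $d$ satisfies $|p|\le1$ on $[-1,1]$, then $|p(s)|\le T_d(|s|)$ for $|s|\ge1$ (Chebyshev), and $|p'|\le d^2$ on $[-1,1]$ (Markov). Moreover $T_{mn}=T_m\circ T_n$, the function $T_d$ increases on $[1,+\infty[$, and for $v\ge0$,
\begin{equation}\label{cheb}
1+d^2v\le T_d(1+v)\le\min\big\{e^{d\sqrt{2v}},\,(2+2v)^d\big\}.
\end{equation}

\section{Strong convergence under a polynomial approximation condition}\label{S3}

This section contains the proof of Theorem \ref{Th1}. We may assume $z=0$ and $f_Q^*=0$. Fix a solution, in the notation of Lemma \ref{Le1}, and $R\ge1$ with $\|x(t)\|\le R$ for all $t$. The first lemma is a substitute for evenness.

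\begin{lemma}\label{Le2}
There are $\eta\in]0,1]$ and $K\ge1$ with the following property. Let $y\in Q$ with $\|y\|\le R$, let $d\ge1$ be an integer, and let $\phi\ge\max\{f(y),e^{-\omega_d}\}$. Then for each $\eps\in]0,1]$ there is $w\in Q$ such that
\[
\max\big\{f(w),\,\|w+\eps\eta y\|\big\}\le K\phi\,e^{2d\sqrt\eps}.
\]
\end{lemma}

\begin{proof}
Suppose that a function $u$ satisfies $|u|\le A$ on $[0,1]$ and lies within $A$ of a polynomial of degree at most $d$ on $[-1,1]$. By Chebyshev's inequality and \eqref{cheb},
\begin{equation}\label{refl}
|u(-\eps)|\le A+2A\,T_d(1+2\eps)\le3A\,e^{2d\sqrt\eps}.
\end{equation}
Choose $\eta$ so small that the closed ball of center $0$ and radius $\eta R$ lies in $B$. In case (1), require also that $-\eta y\in Q$ for all $y\in Q$ with $\|y\|\le R$. In case (2), require that $g_i<0$ on this ball for $i\notin I$. Put $v=-\eps\eta y$.

On $[0,1]$, the function $u(s)=f(s\eta y)$ satisfies $0\le u\le\phi$. So \eqref{refl} gives
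\[
f(v)\le\theta:=C\phi\,e^{2d\sqrt\eps},
\]
with $C$ independent of $y,d,\phi,\eps$. In case (1), take $w=v$.

In case (2), convexity gives, for $q\in Q$,
\[
f(q)\ge\langle\nabla f(0),q\rangle=-\sum_{i\in I}\mu_i\langle\nabla g_i(0),q\rangle\ge\sum_{i\in I}\mu_i|g_i(q)| .
\]
Hence $|g_i(s\eta y)|\le\phi/\mu_i$ for $s\in[0,1]$ and $i\in I$. By \eqref{refl}, after increasing $C$, we have $g_i(v)\le\theta$ for all $i$. Put $\sigma=\min_i|g_i(\bar y)|$, $\gamma=\theta/(\theta+\sigma)$ and $w=(1-\gamma)v+\gamma\bar y$. Then $w\in Q$, $f(w)\le\theta+\theta f(\bar y)/\sigma$, and $\|w-v\|\le\theta(R+\|\bar y\|)/\sigma$.
\end{proof}

If $F$ vanishes at some time, then $x$ is constant afterwards by \eqref{A}. We therefore assume $F>0$ and put
\[
\tau=-\log F,\qquad D=\beta\lambda\,(F+|F'|)+F\|x'\|+|\langle x',x\rangle| .
\]
The function $\tau$ is continuous and nondecreasing, and tends to $+\infty$. By \eqref{A}, $2F\|x'\|\le\beta\lambda F+F|F'|$, so $D$ is integrable by Lemma \ref{Le1}. Again by \eqref{A},
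\begin{equation}\label{speed}
\|x'\|^2\le D\,\tau'.
\end{equation}

\begin{lemma}\label{Le3}
There is a constant $C$ such that, whenever $s\le t$ and $\tau(t)\le\omega_d$,
\begin{equation}\label{key}
\|x(t)-x(s)\|^2\le C\int_s^t\left(1+\frac{d^2}{\big(d^{2/3}+\tau(t)-\tau(r)\big)^2}\right)D(r)\,dr .
\end{equation}
\end{lemma}

\begin{proof}
Put $W=d^{2/3}$ and $h(r)=\tau(t)-\tau(r)$. Let $u$ be the first time in $[s,t]$ with $h(u)\le W$. Then
\[
\|x(t)-x(s)\|^2=2\int_s^u\langle x'(r),x(t)-x(r)\rangle\,dr+\|x(t)-x(u)\|^2 .
\]
By \eqref{speed} and the Cauchy--Schwarz inequality, the last term is at most
\[
W\int_u^tD\le\int_u^t\frac{4d^2}{(W+h)^2}\,D .
\]
Now let $s\le r<u$, so that $h=h(r)>W$, and put $\eps=\min\{1,h^2/(4d^2)\}$. Apply Lemma \ref{Le2} with $y=x(t)$ and $\phi=F(t)$. Since $F(t)e^{2d\sqrt\eps}\le F(t)e^h=F(r)$, we obtain $w\in Q$ with
\[
f(w)\le KF(r),\qquad\|w+\eps\eta x(t)\|\le KF(r).
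\]
Inequality \eqref{B} at time $r$ then gives
\[
\eps\eta\,\langle x',x(t)\rangle=\langle x',x-w\rangle+\langle x',w+\eps\eta x(t)\rangle-\langle x',x\rangle\le KD(r).
\]
Hence $\langle x'(r),x(t)-x(r)\rangle\le2KD(r)/(\eps\eta)$. It remains to note that $1/\eps\le1+16d^2/(W+h)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
We look for times at which the second term of \eqref{key} is negligible. Put $a_j=\omega_{8^j}$ and $L_j=a_j-a_{j-1}$. The part of the series \eqref{div} with $8^{j-1}<n\le8^j$ is at most $2^7a_j16^{-j}$. Thus $\sum a_j16^{-j}=+\infty$. Writing $a_j=a_0+L_1+\dots+L_j$, we deduce
\[
\sum_jL_j16^{-j}=+\infty .
\]
The numbers $m_j=\int_{\{a_{j-1}<\tau\le a_j\}}D$ are summable. There is therefore an infinite set $J$ of indices, with $L_j>0$, along which
\begin{equation}\label{good}
(m_j+2^{-j})\,16^j/L_j\longrightarrow0 .
\end{equation}
For $j\in J$ and $\vartheta\in[a_j-L_j/2,\,a_j]$, let
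\[
I_j(\vartheta)=\int_{\{\tau\le\vartheta\}}\frac{64^j}{(4^j+\vartheta-\tau(r))^2}\,D(r)\,dr .
\]
The set $\{\tau\le a_{j-1}\}$ contributes at most $4\cdot64^jL_j^{-2}\int_0^\infty D$. By Fubini's theorem, the integral in $\vartheta$ of the remaining contribution is at most $16^jm_j$. So some $\vartheta_j$ in this interval satisfies
\[
I_j(\vartheta_j)\le\frac{2\cdot16^jm_j}{L_j}+4\Big(\frac{8^j}{L_j}\Big)^2\int_0^\infty D ,
\]
and the right side tends to $0$ along $J$ by \eqref{good}.

Since $\vartheta_j\to+\infty$, for large $j\in J$ we can choose $t_j$ with $\tau(t_j)=\vartheta_j$, and $t_j\to+\infty$. Lemma \ref{Le3} with $t=t_j$ and $d=8^j$ gives, for every $s$,
\[
\limsup_{j\in J}\|x(t_j)-x(s)\|^2\le C\int_s^\infty D .
\]
Consequently $\|x(s)-x(s')\|^2\le4C\int_s^\infty D$ for $s'\ge s$. Thus $x(t)$ converges strongly, and its limit is a minimizer because $F\to0$.
\end{proof}

\begin{proof}[Proof of the inequality in Proposition \ref{Pr}]
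We may assume $z=0$ and $f(0)=0$. A nonconstant trajectory has $F>0$. Repeat the proof of Lemma \ref{Le3} with
\[
D=\langle\nabla f(x),x\rangle=-\tfrac12(\|x\|^2)'.
\]
Since $D\ge F$, \eqref{speed} holds. By Chebyshev's inequality, $w=-\eps x(t)$ satisfies $f(w)\le F(t)e^{2d\sqrt\eps}\le F(r)$. Convexity gives $\langle x',x-w\rangle\le0$ at time $r$, that is, $\eps\langle x'(r),x(t)\rangle\le D(r)$. So \eqref{key} holds for all $s\le t$ with an absolute constant. The weight in \eqref{key} is at most $2d^{2/3}$.
\end{proof}

\section{A convex polynomial that turns a trajectory through a right angle}\label{S4}

In this section $N=4^j$ with $j$ large, and
\[
n=\sqrt N,\qquad\delta=1000/N,\qquad\eps_N=100^{-N}.
\]
For $(a,b)\in\R^2$ with $\sigma:=a+b+8\delta>0$, put
\[
\theta=a/\sigma,\qquad h(\theta)=(1+\theta)^N-1-N\theta,\qquad G_N(a,b)=\sigma h(\theta).
\]
Since $N$ is even, $h$ is convex and nonnegative on $\R$. Hence its perspective $G=G_N$ is convex and nonnegative on $\{\sigma>0\}$. We have
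\[
\partial_aG=h+(1-\theta)h',\qquad\partial_bG=h-\theta h',
\]
so that
\begin{equation}\label{G}
\nabla G(0,b)=0\ \text{ for }b\ge0,\qquad\|\nabla G\|\le2N2^N\ \text{ on }[0,1]^2 .
\end{equation}
We first describe the gradient flow of $G$.

\begin{lemma}\label{Le4}
There is an absolute constant $C_0$ such that the following holds for large $N$ and $\xi\in[\frac12,1]$. The solution of $(a,b)'=-\nabla G(a,b)$ starting at $(\xi,0)$ is defined on an interval $[0,s^*]$ with $(4N2^N)^{-1}\le s^*\le1$, on which
\[
a,b\ge0,\qquad a^2+b^2\le1,\qquad\partial_bG(a,b)\le-\tfrac14 .
\]
At the final time, $a(s^*)\le3/N$ and $\xi-C_0/N\le b(s^*)\le\xi$.
\end{lemma}

\begin{proof}
For $1/N\le\theta\le1$, the binomial formula gives
\[
h\le\tfrac12\theta h',\qquad h'\ge N-1,\qquad Nh\le(1+\theta)h'\le2h' .
\]
Follow the solution until the first time $s^*$ at which $\theta=1/N$. Up to that time $a>0$ and $b'=-\partial_bG\ge\frac12\theta h'\ge\frac14$. Since the origin minimizes $G$, the quantity $a^2+b^2$ is nonincreasing. Thus $b\le\xi$ and $\sigma\le3$. Next,
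\[
\sigma\theta'=(1-\theta)a'-\theta b'\le-\big((1-\theta)^2+\tfrac12\theta^2\big)h'\le-\tfrac13h' .
\]
So $\theta'\le-h'/9$, whence $s^*\le9/(N-1)\le1$. Also $a(s^*)=\sigma/N\le3/N$.

The function $G$ is positively homogeneous of degree one in $(a,b+8\delta)$. By Euler's identity,
\[
\big(a^2+(b+8\delta)^2\big)'=-2G\ge-6h\ge-12h'/N\ge108\,\theta'/N .
\]
Therefore $(b(s^*)+8\delta)^2\ge\xi^2-109/N$, which gives the lower bound on $b(s^*)$. Finally, the solution travels a distance at least $\frac12$, so \eqref{G} gives the lower bound on $s^*$.
\end{proof}

We now replace $G$ by a polynomial that is convex on the whole plane.

\begin{lemma}\label{Le5}
For large $N$, there is a polynomial $P_N$ on $\R^2$, of degree at most $9N^{3/2}$, with everywhere positive definite Hessian, such that $P_N(0)=0$, $\nabla P_N(0)=0$ and
\begin{equation}\label{app}
\|\nabla P_N-\nabla G_N\|\le6\eps_N\quad\text{on }[0,1]^2 .
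\end{equation}
The sum of the absolute values of its coefficients is at most $\exp(C_1N^{3/2})$, where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $\eps=\eps_N$ and $S=[-2\delta,1+2\delta]^2$. On $S$ we have $4\delta\le\sigma\le3$ and $|\theta|\le1$.

\smallskip\noindent\emph{Step 1: removing the pole.}
We use the standard device of composing a binomial tail with a Chebyshev polynomial. Put
\[
q(\sigma)=\frac{T_n(1+2\delta-\sigma/2)}{T_n(1+2\delta)},\qquad
\chi=\sum_{i=N}^{2N}\binom{2N}{i}(1-q)^iq^{2N-i}.
\]
By \eqref{cheb}, $T_n(1+2\delta)\ge2000$. So $|q|\le1/2000$ on $[4\delta,3]$, and on this interval
\[
|1-\chi|=\Big|\sum_{i<N}\binom{2N}{i}(1-q)^iq^{2N-i}\Big|\le4^N2^N2000^{-N}=250^{-N}.
\]
Since $q(0)=1$, the polynomial $\chi$ is divisible by $\sigma^N$. Hence
\[
A(a,b):=\chi(\sigma)\,G(a,b)=\chi(\sigma)\sum_{i=2}^N\binom Ni a^i\sigma^{1-i}
\]
is a polynomial. It has degree at most $2Nn+1$ and is divisible by $a^2$.

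On $S$, the derivatives of $G$ of order at most two are bounded by $N^C2^N$, with $C$ absolute. By Markov's inequality, those of $1-\chi$ are bounded by $N^C250^{-N}$. So for large $N$,
\begin{equation}\label{in}
\|\nabla(A-G)\|\le\eps,\qquad\|\nabla^2(A-G)\|\le\eps,\qquad\|\nabla^2A\|\le3^N\qquad\text{on }S.
\end{equation}

\smallskip\noindent\emph{Step 2: the Hessian outside $S$.}
Let $y=(a,b)\notin S$, and put
\[
u=\max\{\dist(a,[0,1]),\dist(b,[0,1])\}>2\delta,\qquad Y=T_n\big(1+2(u-\delta)\big)\ge2000 .
\]
Parametrize the line through $y$ and $(\frac12,\frac12)$ affinely, so that its intersection with $S$ corresponds to $[-1,1]$. The parameter of $y$ has modulus $(1+2u)/(1+4\delta)\le1+2(u-\delta)$. For a unit vector $v$, the polynomial $\langle\nabla^2A\,v,v\rangle$ has degree at most $2Nn$. Chebyshev's inequality, \eqref{in} and \eqref{cheb} give
\begin{equation}\label{out}
\|\nabla^2A(y)\|\le3^NT_{2N}(Y)\le12^NY^{2N}.
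\end{equation}

\smallskip\noindent\emph{Step 3: restoring convexity.}
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
\[
\psi''(s)=\eps\big(2+T_n(2s-1)^{4N}\big).
\]
Put $V(a,b)=\psi(a)+\psi(b)\ge0$ and
\[
P_N=A+V+V^2 .
\]
The degree of $P_N$ is at most $8Nn+4\le9N^{3/2}$, and $P_N$ vanishes at $0$ with its gradient. We have
\[
\nabla^2(V+V^2)\succeq(1+2V)\nabla^2V\succeq(2\eps+4\eps V)\,\mathrm{Id}.
\]
On $S$, \eqref{in} and the convexity of $G$ give $\nabla^2P_N\succeq\eps\,\mathrm{Id}$.

Let $y\notin S$ be as in Step 2. One coordinate of $y$, say $a$, equals $1+u$ or $-u$. On the interval of length $\delta$ that ends at $a$ and lies between $0$ and $a$, we have $\psi''\ge\eps Y^{4N}$. Taylor's formula gives $V(y)\ge\psi(a)\ge\frac12\delta^2\eps Y^{4N}$. Since $\eps^2Y^{2N}\ge400^N$, for large $N$
\[
4\eps V(y)\ge2\delta^2\,400^NY^{2N}>12^NY^{2N}.
\]
By \eqref{out}, $\nabla^2P_N(y)$ is positive definite.

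On $[0,1]$ we have $\psi''\le3\eps$. Hence $\|\nabla(V+V^2)\|\le5\eps$ on $[0,1]^2$, and \eqref{app} follows from \eqref{in}.

Finally, $|P_N|\le3^N$ on $[0,1]^2$. So the coefficients of $P_N$ in the basis $T_i(2a-1)T_l(2b-1)$ are at most $4\cdot3^N$ in modulus. The absolute values of the coefficients of $T_i(2s-1)$ sum to $T_i(3)\le6^i$. This proves the last assertion.
\end{proof}

We shall use a standard consequence of the monotonicity of the gradient. If $\Phi$ is smooth and convex, $X'=-\nabla\Phi(X)$, and $y$ is a $C^1$ curve, then for $s\le t$
\begin{equation}\label{comp}
\|X(t)-y(t)\|\le\|X(s)-y(s)\|+\int_s^t\|y'+\nabla\Phi(y)\| .
\end{equation}

\begin{proof}[Proof of the optimality in Proposition \ref{Pr}]
Let $X$ be the gradient trajectory of $P_N$ starting at $(1,0)$. By Lemma \ref{Le4}, \eqref{app} and \eqref{comp}, $X(s^*)$ lies within $O(1/N)$ of $(0,1)$. Thus
\[
\|X(s^*)-X(0)\|^2\ge1,\qquad\|X(0)\|^2-\|X(s^*)\|^2=O(1/N).
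\]
For large $d$, take the largest $N=4^j$ with $9N^{3/2}\le d$. It is of order $d^{2/3}$.
\end{proof}

\section{Failure of strong convergence for an entire convex function}\label{S5}

We now chain the polynomials $P_N$ together. Let $(e_k)_{k\ge1}$ be the canonical basis of $\ell^2$.

\begin{proof}[Proof of Theorem \ref{Th2}]
\emph{Step 1: the function.}
Put
\[
\Omega_j=\omega_{9\cdot8^{j+1}}+9^j,\qquad m_j=\lceil\Omega_j4^{-j}\rceil\ge1 .
\]
By monotonicity, $\sum_{d\le n<8d}\omega_nn^{-7/3}\ge7\cdot2^{-7}\omega_dd^{-4/3}$. So the hypothesis gives $\sum\Omega_j16^{-j}<+\infty$, and therefore $\sum m_j4^{-j}<+\infty$.

Let $N_1\le N_2\le\cdots$ list the numbers $4^j$, $j\ge j_0$, where $4^j$ is repeated $m_j$ times. Then $N_{k+1}\le4N_k$. We take $j_0$ large, in particular so that Lemmas \ref{Le4} and \ref{Le5} apply and
\begin{equation}\label{small}
\max\{C_0,40\}\sum_k\frac1{N_k}\le\frac14 .
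\end{equation}
Define
\[
f(x)=\sum_{k\ge1}c_k\,P_{N_k}\big(\langle x,e_k\rangle,\langle x,e_{k+1}\rangle\big),\qquad c_k=3^{-(N_1+\dots+N_k)}.
\]
Let $f_j$ be the sum of the terms with $N_k=4^j$. It is a polynomial of degree at most $9\cdot8^j$. For $j>j_0$, the corresponding $c_k$ sum to at most $3^{-m_{j-1}4^{j-1}}\le e^{-\Omega_{j-1}}$. By Lemma \ref{Le5}, for $r\ge1$,
\[
M_{f_j}(r)\le e^{-\omega_{9\cdot8^j}}\exp\big(-9^{j-1}+8^j(C_1+9\log r)\big).
\]
The last factor is summable in $j$, so $f$ is entire. Terms of degree larger than $n$ occur in $f_j$ only if $9\cdot8^j>n$, and \eqref{tail} follows. By Lemma \ref{Le5}, $f$ is strictly convex and vanishes only at $0$.

\smallskip\noindent\emph{Step 2: the gradient trajectory.}
Put $\xi_1=1$. Given $\xi_k$, let $(a_k,b_k)$, defined on $[0,s_k]$, be the curve of Lemma \ref{Le4} for $N=N_k$ and $\xi=\xi_k$. Put $\xi_{k+1}=b_k(s_k)$. By \eqref{small}, all $\xi_k$ lie in $[\frac34,1]$.

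Let $t_k=\sum_{i<k}s_i/c_i$. The lower bound on $s_k$ shows that $t_k\to+\infty$. For $t_k\le t<t_{k+1}$, define
\[
y(t)=a_k\big(c_k(t-t_k)\big)\,e_k+b_k\big(c_k(t-t_k)\big)\,e_{k+1}.
\]
Then $y(t_k)=\xi_ke_k$, and the jump of $y$ at $t_{k+1}$ has norm at most $3/N_k$.

On $]t_k,t_{k+1}[$, only the terms of index $k-1$, $k$ and $k+1$ contribute to $\nabla f(y)$, because $\nabla P_N(0)=0$. They are evaluated at $(0,a_k)$, $(a_k,b_k)$ and $(b_k,0)$ respectively, and the first is absent if $k=1$. By \eqref{G} and \eqref{app},
\begin{align*}
\|y'+\nabla f(y)\|
&\le6c_{k-1}100^{-N_{k-1}}+6c_k100^{-N_k}+3c_{k+1}N_{k+1}2^{N_{k+1}}\\
&\le c_k\Big(6\,(0.81)^{N_k/4}+6\cdot100^{-N_k}+3N_{k+1}(2/3)^{N_{k+1}}\Big)\le\frac{c_k}{N_k},
\end{align*}
provided $j_0$ is large. Here we used $c_{k-1}=3^{N_k}c_k$ and $N_k\le4N_{k-1}$.

Let $X'=-\nabla f(X)$ with $X(0)=e_1$. Since $t_{k+1}-t_k\le1/c_k$, \eqref{comp} and \eqref{small} give
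\[
\|X(t_k)-\xi_ke_k\|\le4\sum_i\frac1{N_i}\le\frac14 .
\]
As $\|X\|$ is nonincreasing, we obtain
\begin{equation}\label{far}
\tfrac12\le\|X(t)\|\le1\qquad(t\ge0).
\end{equation}
By Lemma \ref{Le1}, $X(t)$ converges weakly to $0$.

\smallskip\noindent\emph{Step 3: the two methods.}
Multiplying $f$ by a positive constant only rescales time, so we may assume $\nabla^2f\preceq\mathrm{Id}$ on $B_1$. For $0\le\alpha\le2$, the map $U_\alpha=\mathrm{Id}-\alpha\nabla f$ is then nonexpansive on $B_1$. It fixes $0$, so it maps $B_1$ into itself.

We claim that $\int_0^\infty\|X''\|<+\infty$. Let $u=\|X'\|^2=-(f\circ X)'$. Since $X''=-\nabla^2f(X)X'$,
\[
\|X''\|^2\le\langle\nabla^2f(X)X',X'\rangle=-\tfrac12u' .
\]
By Lemma \ref{Le1}, $f\circ X$ is integrable. Two integrations by parts give $\int(1+t)u<+\infty$ and then $\int(1+t)^2|u'|<+\infty$. The claim follows from the Cauchy--Schwarz inequality.

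Choose $t^*$ with $\int_{t^*}^\infty\|X''\|\le\frac18$, and put $x_0=X(t^*)$. In both situations of the theorem, the projection is never active. So the solution of (CGP) is $X\big(t^*+\int_0^t\lambda\big)$, and (1) follows from \eqref{far}.

For (DGP), put $r_k=t^*+\sum_{i<k}\alpha_i$. Then $x_{k+1}=U_{\alpha_k}x_k$, and
\[
\|X(r_{k+1})-U_{\alpha_k}X(r_k)\|\le2\int_{r_k}^{r_{k+1}}\|X''\| .
\]
By nonexpansiveness, $\|x_k-X(r_k)\|\le\frac14$, so $\|x_k\|\ge\frac14$. Weak convergence follows from Lemma \ref{Le1}, applied on $B_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co}]
Suppose that $\log M_f(r)\le C\log^4r$ for large $r$, and let $B$ lie in the ball of center $0$ and radius $r_0$. For $r\ge r_0$ we have $E_n(f,B)\le M_f(r)(r_0/r)^n$. Taking $\log r=cn^{1/3}$ with $c>0$ small gives $E_n(f,B)=O\big(\exp(-\frac c2n^{4/3})\big)$. So Theorem \ref{Th1} applies.

Conversely, put $\kappa=3+\eps$ and apply Theorem \ref{Th2} with $\omega_n=(n+1)^{1+1/\kappa}$. By \eqref{tail} with $r=2$, $\|p_n\|\le C2^{-n}\exp(-n^{1+1/\kappa})$. For $r\ge1$ and all $n$,
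\[
n\log r-n^{1+1/\kappa}\le\log^{\kappa+1}r .
\]
Hence $M_f(r)\le2C\exp(\log^{4+\eps}r)$.
\end{proof}

\section{Failure of strong convergence under two linear constraints}\label{S6}

In the last section the weights $c_k$ could not decrease too fast, since the polynomial $P_{N_k}$ eventually pulls the trajectory to the origin. Here a slack variable, controlled by one of two constraints, removes this restriction.

\begin{proof}[Proof of Theorem \ref{Th3}]
\emph{Step 1: notation.}
Let $(e_k)_{k\ge1}$ and $(e_k')_{k\ge1}$ together form an orthonormal basis of $\ell^2$, and let $\Pi_k=\operatorname{span}(e_{k+1},e'_k)$. Take $N_k=4^{j_0+k}$, with $j_0$ so large that Lemmas \ref{Le4} and \ref{Le5} apply and \eqref{small} holds. Define $\xi_k$, $s_k$ and $(a_k,b_k)$ as in Step 2 of Section \ref{S5}.

Let $u_1=e_1$, and let $u_{k+1}$ be the unit vector in the direction of $e_{k+1}+e_k'/N_k$. Put
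\[
H_k(x)=P_{N_k}\big(\langle x,u_k\rangle,\ \langle x,e_{k+1}-N_ke_k'\rangle\big)\ge0 .
\]
The functions $H_1,\dots,H_k$ all vanish at $x$ exactly when $x$ is orthogonal to $e_1,\Pi_1,\dots,\Pi_{k-1}$ and its component in $\Pi_k$ is a multiple of $u_{k+1}$. We shall choose positive numbers $c_k$ and $\nu_k$, with $\nu_1=\nu_2=1$, and set
\[
f=\sum_kc_kH_k,\qquad v_1=\sum_{k\text{ odd}}\nu_ke_k',\qquad v_2=\sum_{k\text{ even}}\nu_ke_k',
\]
\[
Q=\{x:\langle x,v_1\rangle\ge0,\ \langle x,v_2\rangle\ge0\}.
\]
Then $0$ is the only minimizer of $f$. For $k\ge1$, let $f_k=\sum_{i\le k}c_iH_i$, and define $Q_k$ like $Q$ with the sums restricted to indices at most $k+1$. Put $f_0=0$ and $Q_0=Q_1$. Let $x^k$ solve (CGP) for $(f_k,Q_k)$, with $\lambda\equiv1$ and $x^k(0)=e_1$.

Two facts will be used repeatedly. First, by \eqref{B}, $\|x-z\|^2+2F$ is nonincreasing for each minimizer $z$. Since $H_i(e_1)=0$ for $i\ge2$, all the trajectories considered stay in the ball of radius $2$ if $c_1$ is small. Second, $v_1\perp v_2$, so
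\[
P_Qx=x+\sum_{i=1,2}\max\{0,-\langle x,v_i\rangle\}\,\frac{v_i}{\|v_i\|^2}.
\]
By Gronwall's lemma, a trajectory therefore changes little on a bounded time interval when $v_1$, $v_2$ and the restriction of $\nabla f$ to that ball change little.

\smallskip\noindent\emph{Step 2: induction.}
Put $\rho_k=\frac18+5\sum_{i\le k}1/N_i\le\frac14$. We arrange that, for some time $t_k\ge k$,
\begin{equation}\label{ind}
\|x^k(t_k)-\xi_{k+1}u_{k+1}\|^2+2f_k(x^k(t_k))<\rho_k^2 .
\end{equation}
This is clear for $k=0$. Assume it for $k$. Write $N=N_{k+1}$ and $H=H_{k+1}$, and let $x$ be the trajectory for $(f_k+cH,Q_k)$, with $c>0$ small. It stays in the finite-dimensional space
\[
E=\R e_1\oplus\Pi_1\oplus\dots\oplus\Pi_{k+1}.
\]
The set $Z=\{y\in Q_k\cap E:f_k(y)=0\}$ consists of the points $au_{k+1}+be_{k+2}+we_{k+1}'$ with $w\ge0$ and, if $k\ge1$, $a\ge0$. In particular it contains the curve
\[
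Y(s)=a_{k+1}(s)\,u_{k+1}+b_{k+1}(s)\,e_{k+2},\qquad0\le s\le s_{k+1}.
\]
On $Z$ we have $H=P_N(a,b-Nw)$. Along $(a_{k+1},b_{k+1})$ we have $\partial_bP_N<0$, by Lemma \ref{Le4} and \eqref{app}. Since $w\ge0$, the convexity of $P_N$ and \eqref{app} give
\[
H(Y)-H(y)-\langle Y',y-Y\rangle\le6\eps_N\|y-Y\|\qquad(y\in Z).
\]
Projecting onto $Z$, we get, for all $y\in E$ with $\|y\|\le2$,
\begin{equation}\label{sub}
H(Y)-H(y)-\langle Y',y-Y\rangle\le18\eps_N+C\dist(y,Z),
\end{equation}
where $C$ does not depend on $c$.

Fix $\gamma>0$, and choose $T\ge\max\{t_k,k+1\}$ with $f_k(x^k(T))<\gamma$. The point $Y(0)=\xi_{k+1}u_{k+1}$ minimizes $f_k$, so \eqref{ind} gives $\|x^k(T)-Y(0)\|<\rho_k$. For all sufficiently small $c$, we therefore have
\[
\|x(T)-Y(0)\|<\rho_k,\qquad F(T):=(f_k+cH)(x(T))<\gamma .
\]
Then $f_k(x(t))<\gamma$ for $t\ge T$. By compactness, $\dist(x(t),Z)\le\zeta(\gamma)$ for $t\ge T$, where $\zeta(\gamma)\to0$ as $\gamma\to0$, independently of $c$. By \eqref{B} with $w=Y(c(t-T))$, and by \eqref{sub},
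\[
\tfrac12\tfrac{d}{dt}\big\|x(t)-Y(c(t-T))\big\|^2\le c\big(18\eps_N+C\zeta(\gamma)\big)+|F'(t)| .
\]
Integrating from $T$ to $t_{k+1}:=T+s_{k+1}/c$ gives
\[
\|x(t_{k+1})-Y(s_{k+1})\|^2\le\rho_k^2+36\eps_N+2C\zeta(\gamma)+2\gamma .
\]
Moreover $\|Y(s_{k+1})-\xi_{k+2}u_{k+2}\|\le4/N$, $6\sqrt{\eps_N}<1/N$ and $F(t_{k+1})<\gamma$. So, if $\gamma$ is small enough, $x$ satisfies the inequality \eqref{ind} of rank $k+1$. We take $c_{k+1}=c$. If $k\ge1$, this strict inequality persists for all sufficiently small $\nu_{k+2}$. The induction is complete.

\smallskip\noindent\emph{Step 3: the limit.}
At each stage, $c_{k+1}$ and then $\nu_{k+2}$ may be taken as small as we wish. We may therefore require that $\sum\nu_k^2<+\infty$ and that
\[
c_kM_{H_k}(k)\le2^{-k}e^{-\omega_{d_k}},\qquad d_k=\deg H_k .
\]
This makes $f$ entire and gives \eqref{tail}. By the continuity noted in Step 1, we may also require that the trajectory $x$ for $(f,Q)$ satisfy $\|x(t_k)-x^k(t_k)\|\le\frac14$ for every $k$. Then \eqref{ind} gives
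\[
\|x(t_k)\|\ge\tfrac34-\tfrac14-\tfrac14=\tfrac14 ,
\]
while $x(t)$ converges weakly to $0$ by Lemma \ref{Le1}.
\end{proof}

\end{document}
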